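\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}

\begin{document}

\title{\bf Stationary points versus minimizers: sharp backward error bounds for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} The normwise backward error $\mu$ of Diao and Zhou for the indefinite least squares problem is the size of the smallest perturbation that makes an approximate solution $y$ a stationary point. This point may be a saddle point, in which case the perturbed problem has no solution. We determine how much larger the true backward error $\mu_+$ can be, for which $y$ must be the unique minimizer. Suppose that the original problem is uniquely solvable and has data of norm at most one, $n$ unknowns, $p>n$ positive rows and $q$ negative rows. With equal weights on the matrix and the right-hand side, and $\omega=(1+\|y\|_2^2)^{1/2}$, we prove that
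\[
\mu_+\le\min\{\sqrt2,\ 10\,\omega\mu+4\,\omega^{1/3}\mu^{2/3}\}.
\]
No dimension or condition number enters this bound. For $n\ge2$ and $q\ge1$ it gives the worst case up to an absolute constant, simultaneously in $\mu$ and $\omega$. It remains valid with $\mu$ replaced by twice the linearization estimate, without any smallness assumption. For $p>n$ we also obtain a bound linear in $\mu$ when the indefinite form does not vanish at the residual, and for $p,q>n$ an exact semidefinite program for $\mu_+$. For $p=n$ and $q\ge1$, $\mu_+$ can stay bounded away from zero while $\mu\to0$.
\end{quote}

{\small {\bf Keywords:} Indefinite least squares; normwise backward error; linearization estimate; second order optimality; H\"older error bound; semidefinite programming.}

\section{Introduction}

Given $A\in\R^{m\times n}$ and $b\in\R^m$, the indefinite least squares (ILS) problem is
\begin{equation}\label{eq:ILS}
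\min_x\,(b-Ax)^\top\Sigma\,(b-Ax),\qquad
\Sigma=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\quad p+q=m.
\end{equation}
We call the first $p$ rows of $[A,b]$ positive and the other $q$ rows negative. The stationary points of \eqref{eq:ILS} are the solutions of the normal equations $A^\top\Sigma(b-Ax)=0$. There is a unique minimizer exactly when
\begin{equation}\label{eq:pd}
M:=A^\top\Sigma A\succ0,
\end{equation}
which forces $p\ge n$. Here $\succ0$ means positive definite and $\succeq0$ means positive semidefinite. Unless stated otherwise, the unperturbed problem satisfies \eqref{eq:pd}.

The ILS problem arises in total least squares and in $H^\infty$ smoothing. Direct solvers include the QR-Cholesky method of Chandrasekaran, Gu and Sayed \cite{CGS} and the hyperbolic QR methods of Bojanczyk, Higham and Patel \cite{BHP} and Xu \cite{Xu}. For its conditioning, see \cite{BHP,DZ,Grcar}.

For ordinary least squares ($q=0$) the normwise backward error is well understood. Wald\'en, Karlson and Sun \cite{WKS} found an exact formula, and the Karlson--Wald\'en estimate \cite{KW} is always accurate within a factor $\sqrt2$ \cite{GJT}; see Hallman \cite{Hallman} for recent developments. For an approximate solution $y$ of \eqref{eq:ILS} and a weight $\theta>0$, Diao and Zhou \cite{DZ} introduced the backward error
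\begin{equation}\label{eq:mu}
\mu=\min\left\{\|[\Delta A,\theta\Delta b]\|_F:\ \hat A^\top\Sigma(\hat b-\hat Ay)=0\right\},
\qquad \hat A=A+\Delta A,\quad \hat b=b+\Delta b.
\end{equation}
Let $r=b-Ay$. Their linearization estimate $\bar\mu$ is the least value of $\|[\Delta A,\theta\Delta b]\|_F$ subject to
\begin{equation}\label{eq:lin}
\Delta A^\top\Sigma r+A^\top\Sigma(r+\Delta b-\Delta Ay)=0 .
\end{equation}
They proved that $\frac{2}{1+\sqrt2}\bar\mu\le\mu\le2\bar\mu$ when $\bar\mu$ is small enough, and later treated equality constraints in the same way \cite{DZ2}.

Definition \eqref{eq:mu} asks only that $y$ be stationary for the perturbed problem. When $q=0$ every stationary point is a minimizer. When $q\ge1$ the matrix $\hat A^\top\Sigma\hat A$ may have a negative eigenvalue, and then the perturbed objective is unbounded below. A small $\mu$ therefore does not say that $y$ solves a nearby ILS problem. The quantity that does is the \emph{true backward error}
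\begin{equation}\label{eq:muplus}
\mu_+=\inf\left\{\|[\Delta A,\theta\Delta b]\|_F:\ \hat A^\top\Sigma(\hat b-\hat Ay)=0,\ \ \hat A^\top\Sigma\hat A\succ0\right\}.
\end{equation}
We write $\mu_0$ for the same quantity with $\succeq$ in place of $\succ$, so that $y$ must be a minimizer but need not be the only one. Clearly $\mu\le\mu_0\le\mu_+$. The three agree if $\mu$ is less than the distance from $A$ to the matrices violating \eqref{eq:pd}. That is an assumption on conditioning, however, and a backward error bound is meant to hold without one. This paper asks what a small value of $\mu$ or $\bar\mu$ guarantees about $\mu_+$ under \eqref{eq:pd} alone.

The closest earlier work concerns other problems. Chang, Golub and Paige \cite{CGP}, for data least squares, and Chang and Titley-Peloquin \cite{CT}, for scaled total least squares, distinguish the true minimal backward error from an ``extended'' one that is a lower bound for it. They show that the two coincide when $y$ is close enough to the exact solution. For linear systems, Bunch, Demmel and Van Loan \cite{BDV} studied whether the nearby matrix can be kept symmetric and positive definite. Fractional exponents are also familiar from error bounds for linear matrix inequalities \cite{Sturm}. We know of no earlier comparison of \eqref{eq:mu} with \eqref{eq:muplus}.

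Our first objective is to find the worst case. Put
\[
\omega=\sqrt{1+\theta^2\|y\|_2^2},\qquad N=\|[A,\theta b]\|_2,\qquad \delta=\min\{\mu,\,2\bar\mu\}.
\]
Theorem~\ref{thm:main} shows that $\mu_+\le10\,\omega\delta+4(\omega\delta^2N)^{1/3}$ whenever $p>n$. Theorem~\ref{thm:sharp} shows that, for all $p>n\ge2$ and $q\ge1$, the largest $\mu_+$ compatible with $N\le1$ and $\mu\le\varepsilon$ is within a factor $14$ of
\begin{equation}\label{eq:phi}
\phi(\varepsilon,\omega)=\min\left\{1,\ \max\{\omega\varepsilon,\ \omega^{1/3}\varepsilon^{2/3}\}\right\}=
\begin{cases}
\omega^{1/3}\varepsilon^{2/3},& \varepsilon\le\omega^{-2},\\
\omega\varepsilon,& \omega^{-2}\le\varepsilon\le\omega^{-1},\\
1,& \omega^{-1}\le\varepsilon .
\end{cases}
\end{equation}
Thus, for moderate $\omega$, one third of the digits certified by $\mu$ can be lost, and no more. The hypothesis $p>n$ cannot be dropped. For $p=n$ and $q\ge1$, the optimal exponent for $\mu_0$ is $1/2$, and $\mu_+$ need not tend to zero with $\mu$ (Theorem~\ref{thm:square}).

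Our second objective is to assess $\mu_+$ for a given problem with $p>n$. Theorem~\ref{thm:tau} gives $\mu_+\le5\omega\delta\|r\|_2/|r^\top\Sigma r|^{1/2}$ when $r^\top\Sigma r\ne0$. Hence for moderate $\omega$ a large gap requires $|r^\top\Sigma r|\ll\|r\|_2^2$, which can be tested in $O(m)$ operations. Theorem~\ref{thm:sdp} gives a semidefinite program that yields $\mu_+$ exactly if also $q>n$, and within a factor $\sqrt{1+4\omega}$ for every $q$.

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:sdp} derives the semidefinite program. Section~\ref{sec:ex} contains the examples that establish the lower bounds, and Section~\ref{sec:con} closes with some open questions.

\section{Upper bounds for the true backward error for ILS}\label{sec:upper}

In this section we bound $\mu_+$ by constructing explicit perturbations. Replacing $(b,y)$ by $(\theta b,\theta y)$ reduces everything to the case $\theta=1$, which we assume from now on. We write $\|\cdot\|$ for the 2-norm and put $C=[A,b]$. For fixed $y$, each of $\mu$, $\mu_0$ and $\mu_+$ is the Frobenius distance from $C$ to a fixed set. They are therefore defined for every $C$, whether or not \eqref{eq:pd} holds, and are 1-Lipschitz functions of $C$.

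A perturbation of norm $\nu$ changes the residual by at most $\omega\nu$, and similarly $\|r\|\le\omega N$. The perturbation $\omega^{-2}r[y^\top,-1]$ makes the residual zero, so
\begin{equation}\label{eq:deltaN}
\delta\le\mu\le\|r\|/\omega\le N .
\end{equation}
The choice $\hat A=A(I-yy^\dagger)$, $\hat b=0$ also gives a zero residual, and it has $\hat A^\top\Sigma\hat A\succeq0$. Hence
\begin{equation}\label{eq:trivial}
\mu_0\le\sqrt2\,N .
\end{equation}

\subsection{Two reductions}

The first lemma allows us to append positive rows to the perturbed problem at the price of their norm. Its proof is the standard orthogonal Procrustes argument, as used for the Bures--Wasserstein distance \cite{BJL}.

\begin{lemma}\label{lem:rows}
Let $p>n$, let $C,\hat C\in\R^{m\times(n+1)}$ be arbitrary, and let $F$ have $n+1$ columns. Then there is $\tilde C\in\R^{m\times(n+1)}$ with
\[
\tilde C^\top\Sigma\tilde C=\hat C^\top\Sigma\hat C+F^\top F,\qquad
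\|\tilde C-C\|_F^2\le\|\hat C-C\|_F^2+\|F\|_F^2 .
\]
If $q>n$, the same holds with $-F^\top F$ in place of $F^\top F$.
\end{lemma}

\begin{proof}
Let the subscript $1$ denote the first $p$ rows of a matrix. Take a thin QR factorization and a polar decomposition,
\[
\begin{pmatrix}\hat C_1\\F\end{pmatrix}=QT,\qquad C_1T^\top=UH,
\]
where $H\succeq0$ and $U\in\R^{p\times(n+1)}$ has orthonormal columns. This is possible because $p\ge n+1$. Obtain $\tilde C$ from $\hat C$ by replacing $\hat C_1$ with $\tilde C_1=UT$. Then $\tilde C_1^\top\tilde C_1=\hat C_1^\top\hat C_1+F^\top F$. This gives the first claim and also $\|\tilde C_1\|_F^2=\|\hat C_1\|_F^2+\|F\|_F^2$. Since $\|Q_1^\top U\|\le1$,
\[
\Tr(\hat C_1^\top C_1)=\Tr(Q_1^\top UH)\le\Tr H=\Tr(\tilde C_1^\top C_1).
\]
Expanding $\|\tilde C_1-C_1\|_F^2$ gives the second claim. For $q>n$, apply the argument to the last $q$ rows.
\end{proof}

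The conditions in \eqref{eq:muplus} depend on $\hat C=[\hat A,\hat b]$ only through $\hat C^\top\Sigma\hat C$. The rows $F=t[I_n,y]$ preserve the normal equations at $y$ and add $t^2I_n$ to $\hat A^\top\Sigma\hat A$. Letting $t\to0$, we obtain
\begin{equation}\label{eq:same}
\mu_0=\mu_+\qquad\mbox{if }p>n .
\end{equation}
Next take a single row $F=[h^\top,\zeta]$. If $p>n$ and
\begin{equation}\label{eq:rowcond}
\hat A^\top\Sigma(\hat b-\hat Ay)+(\zeta-h^\top y)h=0,\qquad \hat A^\top\Sigma\hat A+hh^\top\succeq0,
\end{equation}
then Lemma~\ref{lem:rows} and \eqref{eq:same} give
\begin{equation}\label{eq:rowcost}
\mu_+^2\le\|\hat C-C\|_F^2+\|h\|^2+\zeta^2 .
\end{equation}

The second lemma extracts what we need from $\mu$ and $\bar\mu$. After a change of $b$ alone, which cannot affect \eqref{eq:pd}, the residual is almost $\Sigma$-orthogonal to the columns of $A$.

\begin{lemma}\label{lem:s}
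There is $s\in\R^m$ with $\|s-r\|\le\omega\delta$ and $\|A^\top\Sigma s\|\le\delta\|s\|$.
\end{lemma}

\begin{proof}
If $\delta=\mu$, take an optimal perturbation in \eqref{eq:mu} and put $s=r+\Delta b-\Delta Ay$. Then $\|s-r\|\le\omega\mu$ and $A^\top\Sigma s=-\Delta A^\top\Sigma s$, which proves the claim.

Now let $\delta=2\bar\mu$. If $\|r\|\le2\omega\bar\mu$, take $s=0$. Otherwise define $s$ by the same formula from the optimal solution of \eqref{eq:lin}. Then $\|s-r\|\le\omega\bar\mu\le\|r\|/2$, and
$\|A^\top\Sigma s\|=\|\Delta A^\top\Sigma r\|\le\bar\mu\|r\|\le2\bar\mu\|s\|$.
\end{proof}

\subsection{Perturbations that preserve definiteness}

We use two constructions. The first, suited to small residuals, multiplies $A$ on the right, so that $M$ changes by a congruence. It does not require $p>n$.

\begin{lemma}\label{lem:small}
Let $g=A^\top\Sigma r$. Then
\[
\mu_0\le2\left(g^\top M^{-1}g/\omega\right)^{1/2}\qquad\mbox{and}\qquad \mu_0^2\le2\sqrt2\,\|g\| .
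\]
\end{lemma}

\begin{proof}
We may assume $g\ne0$. Put
\[
v=(M+\omega^{-1}A^\top A)^{-1}g,\qquad w=Av,\qquad d=w+\omega^{-1}\Sigma w,\qquad \alpha=g^\top v>0 .
\]
Then $A^\top\Sigma d=g$ and $\alpha\le g^\top M^{-1}g$. Also $\alpha=v^\top Mv+\|w\|^2/\omega$, so $\|w\|^2\le\omega\alpha$.

First take
\[
[\Delta A,\Delta b]=\omega^{-2}w\,[y^\top,-1]-\omega^{-1}[0,\Sigma w].
\]
Then $\hat A=AX$ with $X=I+\omega^{-2}vy^\top$, and the new residual is $r-d$. Hence $\hat A^\top\Sigma(r-d)=X^\top(g-g)=0$ and $\hat A^\top\Sigma\hat A=X^\top MX\succeq0$. It follows that
\begin{equation}\label{eq:opt1}
\mu_0\le2\|w\|/\omega\le2\sqrt{\alpha/\omega},
\end{equation}
which implies the first inequality.

Next put $\kappa=g^\top y/\alpha$ and take
\[
\Delta A=-wg^\top/\alpha,\qquad \Delta b=\kappa\,\omega^{-1}\Sigma w .
\]
Now $\hat A=AX$ with $X=I-vg^\top/\alpha$, and $X^\top g=0$. The new residual is $r+\kappa d$, and $\hat A^\top\Sigma(r+\kappa d)=(1+\kappa)X^\top g=0$. Again $\hat A^\top\Sigma\hat A\succeq0$. Since $\|y\|\le\omega$,
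\begin{equation}\label{eq:opt2}
\mu_0\le\sqrt2\,\|w\|\|g\|/\alpha\le\sqrt{2\omega/\alpha}\,\|g\| .
\end{equation}
The product of \eqref{eq:opt1} and \eqref{eq:opt2} is the second inequality.
\end{proof}

The second construction is suited to large residuals. It combines a rank-one perturbation, which grows with a parameter $t$, with an appended row of size proportional to $t^{-1/2}$. Balancing the two is the source of the exponent $2/3$.

\begin{lemma}\label{lem:large}
Let $p>n$, $\rho=\|r\|>0$ and $\|A^\top\Sigma r\|\le\gamma\rho$ with $\gamma>0$. If $3\omega\gamma/\rho\le t\le1/5$, then
\[
\mu_+\le\frac{\gamma}{\sqrt t}+\frac54\,tN+\frac94\,t\rho+\frac53\,\omega\gamma .
\]
\end{lemma}

\begin{proof}
Put $w=r/\rho$, $u=A^\top w$, $f=A^\top\Sigma w$ and $\tau=w^\top\Sigma w$, so that $\|f\|\le\gamma$ and $|\tau|\le1$. Define
\[
\lambda=1-\frac{f^\top y}{t\rho},\qquad a=\frac{tu-\lambda f}{1-t\tau}.
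\]
Since $|f^\top y|\le\omega\gamma\le t\rho/3$, we have $|\lambda|\le4/3$. We verify \eqref{eq:rowcond} for
\[
\hat A=A+\Sigma wa^\top,\qquad \hat b=b+(a^\top y-t\rho)\Sigma w,\qquad h=f/\sqrt t,\qquad \zeta=0 .
\]
The new residual is $\hat b-\hat Ay=\rho(w-t\Sigma w)$, so
\[
\hat A^\top\Sigma(\hat b-\hat Ay)=\rho\left(f-tu+(1-t\tau)a\right)=\rho(1-\lambda)f=(h^\top y)h .
\]
This is the first condition. For the second, $\hat A^\top\Sigma\hat A=M+ua^\top+au^\top+\tau aa^\top$. Substituting $tu=(1-t\tau)a+\lambda f$ gives
\[
t\left(\hat A^\top\Sigma\hat A+hh^\top-M\right)=(2-t\tau-\lambda^2)\,aa^\top+(f+\lambda a)(f+\lambda a)^\top .
\]
The right-hand side is positive semidefinite because $2-\frac15-\frac{16}9>0$.

It remains to bound the cost. From $u^\top y=w^\top b-\rho$ we get
\[
(1-t\tau)\,[a^\top,a^\top y]=t\,w^\top C-t\rho\,[0,1]-\lambda\,[f^\top,f^\top y].
\]
Since $1-t\tau\ge4/5$ and $\|[f^\top,f^\top y]\|\le\omega\gamma$,
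\[
\|\hat C-C\|_F=\|[a^\top,a^\top y-t\rho]\|\le\frac54\left(tN+t\rho+\frac43\omega\gamma\right)+t\rho .
\]
Together with $\|h\|\le\gamma/\sqrt t$ and \eqref{eq:rowcost}, this proves the lemma.
\end{proof}

\subsection{The two-thirds bound}

Choosing between the two constructions according to the size of the residual gives our main upper bound.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:pd} and $p>n$. Then for every $y\in\R^n$, with $\delta=\min\{\mu,2\bar\mu\}$,
\[
\mu\le\mu_+\le\min\left\{\sqrt2\,N,\ \ 10\,\omega\delta+4\,(\omega\delta^2N)^{1/3}\right\}.
\]
\end{theorem}

\begin{proof}
The bound $\sqrt2N$ follows from \eqref{eq:trivial} and \eqref{eq:same}. If $\delta=0$, then $A^\top\Sigma r=0$ and $\mu_+=0$. So let $\delta>0$ and put
\[
\beta=\omega\delta,\qquad \Lambda=(\omega\delta^2N)^{1/3}.
\]
We have $\delta\le\beta$, and $\delta\le\Lambda$ by \eqref{eq:deltaN}. Take $s$ from Lemma~\ref{lem:s} and put $b'=Ay+s$ and $\rho=\|s\|$. Let primes refer to the data $[A,b']$, for which the residual of $y$ is $s$. As $\|b'-b\|\le\beta$,
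\begin{equation}\label{eq:prime}
\mu_+\le\beta+\mu_+',\qquad N'\le N+\beta,\qquad \rho\le\|r\|+\beta\le\omega N+\beta .
\end{equation}
It suffices to show that $\mu_+'\le9\beta+4\Lambda$.

Suppose first that $\rho\le\max\{15\beta,\,5\Lambda^2/\delta\}$. By Lemma~\ref{lem:small} and \eqref{eq:same},
\[
(\mu_+')^2\le2\sqrt2\,\delta\rho\le\max\{30\sqrt2\,\beta^2,\ 10\sqrt2\,\Lambda^2\},
\]
so $\mu_+'\le\max\{7\beta,4\Lambda\}$.

Suppose now that $\rho>15\beta$ and $\rho>5\Lambda^2/\delta$. Put
\[
t_1=\frac{\delta^2}{5\Lambda^2},\qquad t_2=\frac{3\beta}{\rho},\qquad t=\max\{t_1,t_2\}\le\frac15 .
\]
Then $t_1\omega N=\Lambda/5$ and $t_2N\le3\Lambda/5$. With \eqref{eq:prime}, this gives
\[
\frac{\delta}{\sqrt t}\le\sqrt5\,\Lambda,\qquad tN'\le\frac{3\Lambda+\beta}{5},\qquad t\rho\le\frac\Lambda5+3\beta .
\]
Lemma~\ref{lem:large}, applied to $[A,b']$ with $\gamma=\delta$, yields
\[
\mu_+'\le\left(\sqrt5+\frac34+\frac9{20}\right)\Lambda+\left(\frac14+\frac{27}4+\frac53\right)\beta\le4\Lambda+9\beta .\qedhere
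\]
\end{proof}

Since $\delta\le2\bar\mu$, the theorem turns the linearization estimate of \cite{DZ} into a computable upper bound for $\mu_+$, and $\bar\mu$ need not be small.

\subsection{A linear bound in terms of the residual}

The next theorem shows that, for bounded $\omega$, the ratio $\mu_+/\mu$ can be large only when the direction of $r$ is close to the cone $\{w:\,w^\top\Sigma w=0\}$.

\begin{theorem}\label{thm:tau}
Assume \eqref{eq:pd}, $p>n$ and $r^\top\Sigma r\ne0$, and put $\tau=r^\top\Sigma r/\|r\|^2$. Then
\[
\mu_+\le\frac{5\,\omega}{\sqrt{|\tau|}}\,\min\{\mu,2\bar\mu\}.
\]
\end{theorem}

\begin{proof}
Keep the notation $\beta$, $s$, $b'$, $\rho$ of the previous proof. By \eqref{eq:prime} and $|\tau|\le1$, it suffices to show that $(\mu_+')^2\le16\beta^2/|\tau|$. If $\|r\|\le4\beta/|\tau|$, then $\rho\le5\beta/|\tau|$, and Lemma~\ref{lem:small} and \eqref{eq:same} give $(\mu_+')^2\le2\sqrt2\,\delta\rho\le10\sqrt2\,\beta^2/|\tau|$.

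Otherwise $s\ne0$. Put $w=s/\rho$, $f=A^\top\Sigma w$ and $\sigma=|w^\top\Sigma w|$, so that $\|f\|\le\delta$. The nuclear norm of $ww^\top-rr^\top/\|r\|^2$ is $2\sin\angle(r,s)\le2\beta/\|r\|\le|\tau|/2$. Hence $\sigma\ge|\tau|/2$. Define
\[
K=M+\frac2\sigma ff^\top,\qquad v=(A^\top A+K)^{-1}A^\top w,\qquad k=w-Av,\qquad \alpha=w^\top k .
\]
Then $A^\top k=Kv$, and so $\alpha=\|k\|^2+v^\top Kv$. The identity $k^\top\Sigma k=w^\top\Sigma w-2f^\top v+v^\top Mv$ and the inequality $2|f^\top v|\le2(f^\top v)^2/\sigma+\sigma/2$ give
\[
\sigma\le\|k\|^2+v^\top Mv+2|f^\top v|\le\alpha+\sigma/2 .
\]
Thus $\alpha\ge\sigma/2$.

Take $\hat A=A-\Sigma kf^\top/\alpha$ and $\hat b=\hat Ay+s$. Then $\hat A^\top\Sigma s=0$. With $X=I-vf^\top/\alpha$,
\[
\hat A^\top\Sigma\hat A=X^\top KX-\left(\frac2\sigma+\frac{v^\top Kv-k^\top\Sigma k}{\alpha^2}\right)ff^\top .
\]
The number in parentheses is at most $2/\sigma+1/\alpha\le4/\sigma$. So \eqref{eq:rowcond} holds with $h=2f/\sqrt\sigma$ and $\zeta=h^\top y$. Applying \eqref{eq:rowcost} to the data $[A,b']$ and using $\|k\|^2\le\alpha$, we obtain
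\[
(\mu_+')^2\le\left(\frac{\|k\|^2}{\alpha^2}+\frac4\sigma\right)\|[f^\top,f^\top y]\|^2\le\frac{6\beta^2}{\sigma}\le\frac{12\beta^2}{|\tau|}.\qedhere
\]
\end{proof}

\section{A semidefinite program for the true backward error}\label{sec:sdp}

In this section we turn from bounds to the value of $\mu_+$ itself. We use the usual relaxation of a quadratic matrix program; compare \cite{Beck}. Split a perturbation $E\in\R^{m\times(n+1)}$ into its positive rows $E_1$ and its negative rows $E_2$, and let $Z_1,Z_2$ be symmetric of order $n+1$. Put
\[
G=C^\top\Sigma C+C^\top\Sigma E+E^\top\Sigma C+Z_1-Z_2=\begin{pmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{pmatrix},\qquad G_{11}\in\R^{n\times n}.
\]
Define $\mu_{\rm sdp}\ge0$ by the semidefinite program
\begin{equation}\label{eq:sdp}
\mu_{\rm sdp}^2=\min_{E,Z_1,Z_2}\left\{\Tr(Z_1+Z_2):\
\begin{pmatrix}I&E_i\\E_i^\top&Z_i\end{pmatrix}\succeq0\ \ (i=1,2),\ \ G_{11}\succeq0,\ \ G_{11}y=G_{12}\right\}.
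\end{equation}
The minimum is attained, since the objective has compact sublevel sets on the feasible set.

\begin{theorem}\label{thm:sdp}
If $p>n$, then $\mu_{\rm sdp}\le\mu_+\le\sqrt{1+4\omega}\,\mu_{\rm sdp}$. If $p>n$ and $q>n$, then $\mu_+=\mu_{\rm sdp}$.
\end{theorem}

\begin{proof}
Any perturbation $E$ admissible in \eqref{eq:muplus} is feasible in \eqref{eq:sdp} with $Z_i=E_i^\top E_i$. Hence $\mu_{\rm sdp}\le\mu_+$.

Conversely, take an optimal solution of \eqref{eq:sdp} and write $Z_i=E_i^\top E_i+F_i^\top F_i$. Then
\[
G=(C+E)^\top\Sigma(C+E)+F_1^\top F_1-F_2^\top F_2,\qquad
\mu_{\rm sdp}^2=\|E\|_F^2+\|F_1\|_F^2+\|F_2\|_F^2 .
\]
If $p,q>n$, two applications of Lemma~\ref{lem:rows} give $\tilde C$ with $\tilde C^\top\Sigma\tilde C=G$ and $\|\tilde C-C\|_F\le\mu_{\rm sdp}$. Thus $\mu_+=\mu_0\le\mu_{\rm sdp}$.

For general $q$, apply Lemma~\ref{lem:rows} with $F$ consisting of the rows of $F_1$ and of $t[I_n,y]$, where $t>0$. This gives $\tilde C=[\tilde A,\tilde b]$ with $\|\tilde C-C\|_F^2\le\|E\|_F^2+\|F_1\|_F^2+O(t^2)$. Writing $F_2=[B,c]$, we have
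\[
\tilde M:=\tilde A^\top\Sigma\tilde A=G_{11}+t^2I_n+B^\top B,\qquad
\tilde g:=\tilde A^\top\Sigma(\tilde b-\tilde Ay)=B^\top(c-By).
\]
Since $\tilde M\succ B^\top B$, it follows that $\tilde g^\top\tilde M^{-1}\tilde g\le\|c-By\|^2\le\omega^2\|F_2\|_F^2$. By the first inequality of Lemma~\ref{lem:small} and \eqref{eq:same}, the true backward error of $y$ for the data $\tilde C$ is at most $2\sqrt\omega\,\|F_2\|_F$. Letting $t\to0$ and using the Cauchy--Schwarz inequality,
\[
\mu_+\le\left(\|E\|_F^2+\|F_1\|_F^2\right)^{1/2}+2\sqrt\omega\,\|F_2\|_F\le\sqrt{1+4\omega}\,\mu_{\rm sdp}.\qedhere
\]
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

In this section we show that Theorem~\ref{thm:main} cannot be improved except for its constants. All the examples are analyzed exactly. The columns of $I_m$ are denoted by $e_1,\dots,e_m$.

We begin with an inequality for consistent problems, which does not need \eqref{eq:pd}. Suppose that $Ax=b$, and that $y$ minimizes a perturbed problem with $\|[\Delta A,\Delta b]\|_F=\nu$ and residual $\hat r=\hat b-\hat Ay$. By the normal equations, the perturbed objective at $y$ equals $\hat b^\top\Sigma\hat r$. It cannot exceed the perturbed objective at $x$, which is at most $\|\Delta b-\Delta Ax\|^2\le\nu^2(1+\|x\|^2)$. Since $\|\hat b-b\|\le\nu$ and $\|\hat r-r\|\le\omega\nu$, we conclude that
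\begin{equation}\label{eq:test}
b^\top\Sigma r\le(\|r\|+\omega\|b\|)\,\nu+(1+\|x\|^2+\omega)\,\nu^2 .
\end{equation}

\subsection{A $3\times1$ example}

Let $p=2$, $q=1$, $n=1$, $0<t\le1$, and
\[
b=(1,t,1)^\top,\qquad A=t\,b,\qquad y=0 .
\]
Then $M=t^4>0$, $r=b$, $g=A^\top\Sigma r=t^3$ and $\tau=t^2/(2+t^2)$. In any problem with $r\ne0$ and $g^\top y=0$, the perturbation
\begin{equation}\label{eq:stewart}
\Delta A=-\Sigma rg^\top/\|r\|^2,\qquad \Delta b=0
\end{equation}
is admissible in both \eqref{eq:mu} and \eqref{eq:lin}, and has norm $\|g\|/\|r\|$. It is the indefinite version of a perturbation of Stewart \cite{Stewart}. On the other hand, \eqref{eq:test} with $x=1/t$ and $\nu=ct^2$ gives $1\le2\sqrt3\,c+3c^2$, so $c>1/5$. Therefore
\[
\max\{\mu,\bar\mu\}\le\frac{t^3}{\sqrt{2+t^2}}=t^2\sqrt\tau,\qquad \mu_+\ge\frac{t^2}5 .
\]
For $t=10^{-5}$, the quantities $\mu$ and $\bar\mu$ are below $10^{-15}$, yet $y$ solves no ILS problem within distance $2\cdot10^{-11}$ of the data.

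The smallness hypothesis of \cite[Theorem 1]{DZ} does not exclude this. Here it reads $4\|J^\dagger\|\bar\mu<1$, where $J$ is the coefficient matrix of \eqref{eq:lin}, and $\|J^\dagger\|\le1/\|r\|$ shows that the left-hand side is at most $2t^3$. The example also has $\mu_+\ge\mu/(5\sqrt\tau)$, so the power of $|\tau|$ in Theorem~\ref{thm:tau} is optimal.

\subsection{The worst case for $p>n$}

Fix $p$, $q$ and $n$. For $\varepsilon>0$ and $\omega\ge1$, let $\Phi(\varepsilon,\omega)$ be the supremum of $\mu_+$ over all $(A,b,y)$ that satisfy \eqref{eq:pd}, $N\le1$, $1+\|y\|^2=\omega^2$ and $\mu\le\varepsilon$.

\begin{theorem}\label{thm:sharp}
Let $p>n\ge2$ and $q\ge1$, and let $\phi$ be given by \eqref{eq:phi}. Then for all $\varepsilon>0$ and $\omega\ge1$,
\[
\frac1{14}\,\phi(\varepsilon,\omega)\le\Phi(\varepsilon,\omega)\le14\,\phi(\varepsilon,\omega).
\]
The same bounds hold if $\bar\mu\le\varepsilon$ is also required in the definition of $\Phi$.
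\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound put
\[
\eta=\sqrt{\omega^2-1},\qquad y=(-\eta,0,\dots,0)^\top,\qquad d=e_1+e_m,
\]
so that $d^\top\Sigma d=0$. We construct data with
\[
N<1,\qquad r\ne0,\qquad \max\{\mu,\bar\mu\}<\varepsilon,\qquad \mu_+\ge\phi(\varepsilon,\omega)/14 .
\]
In these data row $n+1$ of $A$ is zero, and $M$ is diagonal with first entry zero and all other diagonal entries positive.

This is enough. Since $n+1\le p$, adding $\xi e_{n+1}$ to the first column of $A$ gives $M\succ0$ for every $\xi\ne0$, and we may let $\xi\to0$ because $N$, $\mu$, $\mu_+$ and $\bar\mu$ are continuous at the data. For $\bar\mu$, continuity holds because the coefficient matrix of \eqref{eq:lin} has full row rank when $r\ne0$, as one sees by taking $\Delta b=\Delta Ay$.

\medskip\noindent\emph{Case 1: $\varepsilon\le\omega^{-2}$.} Put $t=(\omega^2\varepsilon)^{1/3}\le1$ and
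\[
b=\frac13(d+te_2),\qquad A=\left[\frac13d,\ \frac t\omega\,b,\ \frac13e_3,\ \dots,\ \frac13e_n\right].
\]
Then $M=\frac19\diag(0,t^4/\omega^2,1,\dots,1)$. The first two columns of $A$ together with $b$ have squared Frobenius norm at most $8/9$, and are orthogonal to the remaining columns. Hence $N<1$. The residual is $r=\frac13((1+\eta)d+te_2)$. Since $\omega\le1+\eta\le\sqrt2\,\omega$,
\[
\frac{\sqrt2}3\,\omega\le\|r\|\le\frac{\sqrt5}3\,\omega,\qquad \|b\|\le\frac{\sqrt3}3,\qquad b^\top\Sigma r=\frac{t^2}9 .
\]
The only nonzero entry of $g=A^\top\Sigma r$ is the second, which equals $t^3/(9\omega)$. So $g^\top y=0$, and \eqref{eq:stewart} gives
\[
\max\{\mu,\bar\mu\}\le\frac{t^3}{3\sqrt2\,\omega^2}<\varepsilon .
\]
We have $Ax=b$ for $x=(0,\omega/t,0,\dots,0)^\top$. As $\sqrt5+\sqrt3<4$, inequality \eqref{eq:test} gives
\[
\frac{t^2}9\le\frac43\,\omega\nu+\frac{3\omega^2\nu^2}{t^2}.
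\]
With $c=\omega\nu/t^2$ this reads $\frac19\le\frac43c+3c^2$. At $c=1/14$ the right-hand side is $65/588<1/9$. Hence
\[
\mu_+\ge\frac{t^2}{14\,\omega}=\frac{\omega^{1/3}\varepsilon^{2/3}}{14}=\frac{\phi(\varepsilon,\omega)}{14}.
\]

\medskip\noindent\emph{Case 2: $\varepsilon>\omega^{-2}$.} Put $\kappa=\frac12\min\{1,\omega\varepsilon\}=\frac12\phi(\varepsilon,\omega)$ and
\[
b=\kappa e_1,\qquad A=\frac12\,[d,e_2,\dots,e_n].
\]
Then $M=\frac14\diag(0,1,\dots,1)$, $N^2\le3/4$ and $r=\kappa e_1+\eta d/2\ne0$.

Replacing $b$ by $0$ makes $y$ stationary. If $\eta>0$, so does replacing the $(m,1)$ entry of $A$ by $(1/4+\kappa/(2\eta))^{1/2}$, which changes it by at most $\kappa/(2\eta)$. Thus
\[
\mu\le\frac{\kappa}{\max\{1,2\eta\}}\le\frac{\sqrt5\,\kappa}{2\omega}<\varepsilon .
\]
The perturbation $\Delta A=[\xi_1e_m,0,\dots,0]$, $\Delta b=\xi_2e_m$ satisfies \eqref{eq:lin} whenever $2\eta\xi_1+\xi_2=\kappa$. So $\bar\mu\le\kappa/\sqrt{1+4\eta^2}\le\kappa/\omega<\varepsilon$.

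Now let $y$ minimize a perturbed problem at distance $\nu$, and let $\hat a$ be the first column of $\hat A$. The first normal equation gives $\hat a^\top\Sigma\hat b=-\eta\,\hat a^\top\Sigma\hat a\le0$. For the unperturbed data this product is $\kappa/2$, and $\|d/2\|^2+\|b\|^2\le3/4$. Hence
\[
\frac\kappa2\le\frac{\sqrt3}2\,\nu+\frac{\nu^2}2 .
\]
This fails for $\nu\le\kappa/2$, because $\kappa/2\le1/4$ and $\frac{\sqrt3}2+\frac18<1$. Therefore $\mu_+\ge\kappa/2=\phi(\varepsilon,\omega)/4$.
\end{proof}

In Case 1 both $\|A\|$ and $\|b\|$ lie between $1/3$ and $1$. The exponent $2/3$ is thus not caused by a poor choice of the weight $\theta$.

\subsection{The case $p=n$}

Condition \eqref{eq:pd} also allows $p=n$. There is then no room for an additional positive row, and the answer changes.

\begin{theorem}\label{thm:square}
Let $p=n\ge1$ and $q\ge1$. Under \eqref{eq:pd}, $\mu_0\le4(\omega\delta N)^{1/2}$ for every $y$. Moreover, for each $0<t\le1$ there are two problems satisfying \eqref{eq:pd} and $N\le1$ for which $y=0$ has, respectively,
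\[
\mbox{\rm(i)}\quad \mu\le t^2/2,\ \ \mu_0\ge t/6;\qquad\qquad
\mbox{\rm(ii)}\quad \mu\le t/2,\ \ \mu_+\ge1/6 .
\]
\end{theorem}

\begin{proof}
If $\omega\delta\ge N$, the upper bound follows from \eqref{eq:trivial}. Otherwise take $s$ from Lemma~\ref{lem:s}, so that $\|s\|\le2\omega N$. Lemma~\ref{lem:small}, applied to $[A,Ay+s]$, gives
\[
\mu_0\le\omega\delta+\left(4\sqrt2\,\omega\delta N\right)^{1/2}\le4(\omega\delta N)^{1/2}.
\]

For the examples, let $0<\sigma\le1$ and put
\[
b=\frac12\left(e_1+\sqrt{1-\sigma}\,e_m\right),\qquad A=\left[t\,b,\ \frac12e_2,\ \dots,\ \frac12e_n\right].
\]
Then $M=\frac14\diag(t^2\sigma,1,\dots,1)\succ0$ and $N\le1$, and the smallest singular value of $A$ is at least $t/2$. By \eqref{eq:stewart}, $\mu\le t\sigma/2$.

Let $y=0$ minimize a perturbed problem at distance $\nu$, so that $\hat A^\top\Sigma\hat b=0$ and $\hat A^\top\Sigma\hat A\succeq0$. If $\hat b^\top\Sigma\hat b\le0$, comparing the norms of the positive and negative parts of $\hat b$ gives
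\[
\nu\ge\frac{1-\sqrt{1-\sigma}}{2\sqrt2}\ge\frac\sigma6 .
\]
If $\hat b^\top\Sigma\hat b>0$, choose $(v,\zeta)\ne0$ such that the first $p=n$ entries of $\hat Av+\zeta\hat b$ vanish. Then
\[
v^\top\hat A^\top\Sigma\hat Av+\zeta^2\,\hat b^\top\Sigma\hat b=-\|\hat Av+\zeta\hat b\|^2,
\]
which forces $\zeta=0$ and $\hat Av=0$. So $\hat A$ is rank deficient. Such a perturbation has $\nu\ge t/2$ and is not admissible for $\mu_+$.

It follows that $\mu_0\ge\min\{\sigma/6,t/2\}$ and $\mu_+\ge\sigma/6$. Taking $\sigma=t$ gives (i), and taking $\sigma=1$ gives (ii).
\end{proof}

\section{Concluding Remarks}\label{sec:con}

We compared the perturbation needed to make a vector stationary for an ILS problem with the perturbation needed to make it the minimizer. For $p>n\ge2$ and $q\ge1$, the worst case is given by \eqref{eq:phi} up to an absolute constant. In particular, for $p>n$, normalized data and moderate $\omega$, a stopping test or rounding error analysis that guarantees $\mu\le\varepsilon$ also guarantees $\mu_+=O(\varepsilon^{2/3})$. It guarantees $\mu_+=O(\varepsilon)$ if, in addition, $|r^\top\Sigma r|/\|r\|^2$ is bounded away from zero.

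Our lower bounds concern problems within distance $\mu$ of violating \eqref{eq:pd}, as any example with $\mu_+>\mu$ must. We do not claim that a particular solver returns the vectors $y$ used in them, and it would be useful to know the worst value of $\mu_+$ for the methods of \cite{BHP,CGS,Xu}. We also leave open whether $\mu_+$ can be computed to arbitrary accuracy in polynomial time when $1\le q\le n$.

\begin{thebibliography}{99}

\bibitem{Beck}
A.~Beck.
\newblock Quadratic matrix programming.
\newblock {\em SIAM J. Optim.}, 17(4):1224--1238, 2007.

\bibitem{BJL}
R.~Bhatia, T.~Jain, and Y.~Lim.
\newblock On the Bures--Wasserstein distance between positive definite matrices.
\newblock {\em Expo. Math.}, 37(2):165--191, 2019.

\bibitem{BHP}
A.~Bojanczyk, N.~J. Higham, and H.~Patel.
\newblock Solving the indefinite least squares problem by hyperbolic QR factorization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

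\bibitem{BDV}
J.~R. Bunch, J.~W. Demmel, and C.~F. Van Loan.
\newblock The strong stability of algorithms for solving symmetric linear systems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 10(4):494--499, 1989.

\bibitem{CGS}
S.~Chandrasekaran, M.~Gu, and A.~H. Sayed.
\newblock A stable and efficient algorithm for the indefinite linear least-squares problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 20(2):354--362, 1999.

\bibitem{CGP}
X.-W. Chang, G.~H. Golub, and C.~C. Paige.
\newblock Towards a backward perturbation analysis for data least squares problems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(4):1281--1301, 2008.

\bibitem{CT}
X.-W. Chang and D.~Titley-Peloquin.
\newblock Backward perturbation analysis for scaled total least-squares problems.
\newblock {\em Numer. Linear Algebra Appl.}, 16(8):627--648, 2009.

\bibitem{DZ}
H.-A. Diao and T.-Y. Zhou.
\newblock Backward error and condition number analysis for the indefinite linear least squares problem.
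\newblock arXiv:1612.06655, 2016.

\bibitem{DZ2}
H.-A. Diao and T.-Y. Zhou.
\newblock Linearized estimate of the backward error for the equality constrained indefinite least squares problem.
\newblock arXiv:1801.09366, 2018.

\bibitem{GJT}
S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin.
\newblock On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear least squares problems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 33(3):822--836, 2012.

\bibitem{Grcar}
J.~F. Grcar.
\newblock Unattainability of a perturbation bound for indefinite linear least squares problems.
\newblock arXiv:1004.4921, 2010.

\bibitem{Hallman}
E.~Hallman.
\newblock A variational equation and lower bound for the linear least-squares backward error.
\newblock arXiv:2605.09211, 2026.

\bibitem{KW}
R.~Karlson and B.~Wald\'en.
\newblock Estimation of optimal backward perturbation bounds for the linear least squares problem.
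\newblock {\em BIT}, 37(4):862--869, 1997.

\bibitem{Stewart}
G.~W. Stewart.
\newblock Research, development, and LINPACK.
\newblock In {\em Mathematical Software III}, pages 1--14. Academic Press, New York, 1977.

\bibitem{Sturm}
J.~F. Sturm.
\newblock Error bounds for linear matrix inequalities.
\newblock {\em SIAM J. Optim.}, 10(4):1228--1248, 2000.

\bibitem{WKS}
B.~Wald\'en, R.~Karlson, and J.-G. Sun.
\newblock Optimal backward perturbation bounds for the linear least squares problem.
\newblock {\em Numer. Linear Algebra Appl.}, 2(3):271--286, 1995.

\bibitem{Xu}
H.~Xu.
\newblock A backward stable hyperbolic QR factorization method for solving indefinite least squares problem.
\newblock {\em J. Shanghai Univ. (English Ed.)}, 8(4):391--396, 2004.

\end{thebibliography}
\end{document}
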